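# FACTORIAL DESIGNS FOR CDNA MICROARRAY EXPERIMENTS BEYOND THE SATURATED CASE

Claude

*Autonomous unpublished manuscript*

For microarray experiments with $v$ treatment combinations under the baseline parametrization, Banerjee and Mukerjee found optimal designs with $v-1$ slides. We study $v-1+k$ slides. A variance bound valid for every $k$ contains theirs and determines the optimal weighted variance of any factorial within a factor of 8. Sharp answers follow in two limits. For the $s^n$ factorial with $n$ fixed and $s^t\ll k\ll s^{t+1}$, $0\le t<n$, one design asymptotically minimizes the average variance of every effect of order above $t$. For many factors and a fixed interaction weight, we find the ratio of the optimum to the saturated optimum within an additive error $O\{(\log n)^2/\sqrt n\}$, uniformly in $k$ and in the numbers of levels. For the $s^n$ factorial with $s$ fixed, we also find the optimum within a factor $1+o(1)$ once $k$ passes a threshold exponentially smaller than $v$. These sharp results extend to a model with dye effects. Both parts of a conjecture of Banerjee and Mukerjee are disproved.

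**1. Introduction.** A cDNA microarray slide compares two cell populations. When the populations are level combinations of factors that each have a control level, factorial effects are naturally measured from the controls. Yang and Speed (2002) and Glonek and Solomon (2004) studied designs under this baseline parametrization, chiefly for the $2\times2$ factorial.

The main exact theorem for general factorials is due to Banerjee and Mukerjee (2008), hereafter BM. With $v$ treatment combinations and $v-1$ slides, they proved that any parameter of a $u$-factor effect has variance at least $2^{u-1}\sigma^2$, and they gave one design attaining all these bounds. Such a design leaves no degrees of freedom for error. For larger experiments, BM offered a heuristic and a conjecture. Zhang and Mukerjee (2013) later obtained efficient designs of a given size by computing an optimal design measure, rounding it, and adding or deleting slides. Their guarantees are numerical and are obtained one factorial at a time. We know of no extension of the theorem of BM to more than $v-1$ slides.

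More is known for unstructured treatments, where variances are effective resistances in a graph; see Bailey (2007), Bailey and Cameron (2013) and Johnson and Walters (2022). We borrow this viewpoint. A baseline interaction, however, has many sources and sinks, and different interactions share them. The next example shows some consequences.

EXAMPLE 1. Let $\sigma^2=1$. In a $2\times s$ factorial, the design of BM gives each interaction parameter variance 2, and repeating the single slide $(10,00)$ lowers all these variances to $3/2$. In an $s\times s$ factorial, by contrast, no design with $k=o(s)$ extra slides brings their average below $2-o(1)$. For $s\ll k\ll s^2$, the best average tends to 1. For the three-factor interaction of an $s^3$ factorial, the successive limits are 4, 3 and 1. These limits are cases of Result 3.

Section 2 fixes the notation and Section 3 settles the conjecture. The main results, which extend the theorem of BM, are in Section 4. Dye effects are treated in Section 5, and Section 6 records what remains open. All proofs are in the Appendix.

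**2. Experimental setup.** Consider $n\ge2$ factors with $2\le s_1\le\cdots\le s_n$ levels, level 0 being the baseline. Put $a_j=s_j-1$ and $v=\prod s_j$. For a treatment combination $x=x_1\ldots x_n$, let $|x|$ count its nonzero entries. Write $x\preceq y$ if $x_j\in\{0,y_j\}$ for all $j$. If $\tau_x$ is the expected log intensity of $x$, the parameters of interest are
$$\theta_y=\sum_x c_y(x)\tau_x\quad(y\ne0),\qquad c_y(x)=(-1)^{|y|-|x|}\,1\{x\preceq y\}.$$

A slide $(x,x')$ gives an observation with mean $\tau_x-\tau_{x'}$. Observations are uncorrelated with common variance, taken as 1. A design is thus a multigraph on the treatment combinations, and all $\theta$s are estimable exactly when it is connected. Let $\mathcal D(k)$ be the class of connected designs with $N=v-1+k$ slides, and $V_y(d)$ the variance of the best linear unbiased estimator of $\theta_y$. If a construction uses fewer than $N$ slides, the rest may be added arbitrarily, since this increases no variance.

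For a weight $w\ge1$, define
$$\Phi(d)=\sum_{y\neq0}w^{|y|-n}V_y(d),\qquad \Phi^*(k)=\min_{d\in\mathcal D(k)}\Phi(d).$$
The efficiency of $d$ is $\Phi^*(k)/\Phi(d)$. For $w=1$, $\Phi$ is the $A$-criterion. For $n=2$, $w\Phi$ is the $w$-optimality criterion of BM. With $b_j=a_j+1/w$, the *load* of $x$ is
$$W(x)=\sum_{y\succeq x}w^{|y|-n}=\prod_{j:\,x_j=0}b_j.$$

Let $\rho(x)$ be $x$ with its first nonzero entry changed to 0. The design $d_0$ of BM consists of the slides $(x,\rho(x))$, $x\ne0$. A *replicated design* $d(r)$ uses each of these $r_x\ge1$ times. If $j$ is the first nonzero position of $y$, then $\theta_y$ is a signed sum of the differences $\tau_x-\tau_{\rho(x)}$ over $x\preceq y$ with $x_j\neq0$. Hence
$$V_y(d(r))=\sum_{x\preceq y,\ x_j\ne0}1/r_x.\tag{1}$$

**3. Two factors.** Let $\bar d$ consist of the slides $(ij,0j)$ for $i\ge1$, $j\ge0$, and $(ij,i0)$ for $i\ge0$, $j\ge1$. BM conjectured that, for every $w\ge1$, (a) $\bar d$ is optimal when $k=a_1a_2$, and (b) when $0<k<a_1a_2$, some optimal design consists of slides chosen from $\bar d$.

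RESULT 1. (a) *Part* (a) *of the conjecture fails for the $2\times16$ factorial for all sufficiently large $w$. Moreover, as $s_1\to\infty$, the efficiency of $\bar d$ is at most $\frac34+o(1)$, uniformly in $s_2\ge s_1$ and $w\ge1$.*

(b) *For $k=1$ and every $w\ge1$, part* (b) *fails for the $2\times5$ factorial. For the $3\times s$ factorial with $s\ge28$, it fails even if slides of $\bar d$ may be repeated.*

Lower bounds must therefore allow for arbitrary slides, and those of the next section do so.

**4. General factorials.**

4.1. *Bounds for any number of slides.* The *core* of a design is what remains after repeatedly deleting vertices of degree at most one. Let $\kappa_x$ be the degree of $x$ in the core, with $\kappa_x=1$ outside it.

RESULT 2. (a) *For every $d\in\mathcal D(k)$, we have $\sum_x(\kappa_x-2)_+\le2k$ and*
$$V_y(d)\ge\frac12\sum_{x\preceq y}\frac1{\kappa_x}\qquad(y\neq0).\tag{2}$$

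(b) *For every $d\in\mathcal D(k)$, some replicated design in $\mathcal D(k)$ satisfies $V_y(d(r))\le6V_y(d)$ for all $y\ne0$.*

(c) *Let $W_1\ge\cdots\ge W_{v-1}$ be the loads of the nonzero combinations. For $k\geq1$,*
$$\tfrac18\Psi(k)\le\Phi^*(k)\le\Psi(k),\qquad\text{where}\quad\Psi(k)=\frac1k\Big(\sum_{i\le k}W_i^{1/2}\Big)^2+\sum_{i>k}W_i.$$

When $k=0$ the core is empty, and (2) is the bound $V_y\ge2^{|y|-1}$ of BM. We next remove the constant factors in large factorials.

4.2. *Factors with many levels.* One extra slide can halve the variance of any chosen main effect parameter, so we judge each factorial effect by an average. For a set $A$ of factors, let $\bar V_A(d)$ be the mean of $V_y(d)$ over the $y$ whose nonzero positions form $A$. For $0\le t<n$, put
$$B(u,t)=\sum_{i=t}^{u-1}\binom{u-1}{i},\qquad M_t=a_1\cdots a_{t+1},\qquad v_t=\#\{x:1\le|x|\le t\},$$
with $B(u,t)=0$ for $u\le t$. Note that $B(u,0)=2^{u-1}$.

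RESULT 3. (a) *For every $d\in\mathcal D(k)$ and every $A$ with $|A|=u>t$,*
$$\bar V_A(d)\ge B(u,t)\Big[1-9\{B(u,t)\,k/M_t\}^{1/2}\Big].\tag{3}$$

(b) *For $t,k\ge1$, let $d_t$ be the replicated design with $r_x=1+\lfloor k/v_t\rfloor$ if $|x|\le t$, and $r_x=1$ otherwise. Then, whenever $|y|=u\geq 1$,*
$$V_y(d_t)\le B(u,t)+2^{u-1}v_t/k.$$

Fix $n$ and $t$. Suppose that $k/M_t\to0$ and, if $t\geq1$, that $v_t/k\to0$. For the $s^n$ factorial this holds when $s^t\ll k\ll s^{t+1}$. Then $d_t$ is asymptotically optimal *simultaneously for every effect of order $u>t$*, with limiting average variance $B(u,t)$. Its variances for the other effects tend to zero. Table 1 shows the limits, and its first row contains the values of BM.

TABLE 1
*Limiting minimum average variance of a $u$-factor effect in the $s^5$ factorial*

| Extra slides | $u=1$ | $u=2$ | $u=3$ | $u=4$ | $u=5$ |
|---|---|---|---|---|---|
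| $k\ll s$ | 1 | 2 | 4 | 8 | 16 |
| $s\ll k\ll s^2$ | 0 | 1 | 3 | 7 | 15 |
| $s^2\ll k\ll s^3$ | 0 | 0 | 1 | 4 | 11 |
| $s^3\ll k\ll s^4$ | 0 | 0 | 0 | 1 | 5 |
| $s^4\ll k\ll s^5$ | 0 | 0 | 0 | 0 | 1 |

4.3. *Many factors.* Two product distributions on the treatment combinations govern this case:
$$\pi(x)=\frac{W(x)}Q,\quad Q=\prod_j(a_j+b_j);\qquad \nu(x)=\frac{W(x)^{1/2}}Z,\quad Z=\prod_j(a_j+b_j^{1/2}).$$
For $\mu=\pi$ or $\nu$, let $H_\mu=\{x:k\mu(x)\ge1\}$. The saturated optimum is $\Phi^*(0)=\frac12(Q-w^{-n})$. The next result gives the fraction of it that $k$ extra slides can remove.

RESULT 4. *There is a constant $C$, depending only on $w$, such that for every factorial and every $k\ge0$,*
$$\left|\frac{\Phi^*(k)}{\Phi^*(0)}-\{1-\pi(H_\pi)\}\right|\le\frac{C(\log n)^2}{\sqrt n}.\tag{4}$$
*The same holds with $\Phi^*(k)$ replaced by $\Phi(d(r))$, where $r_x=n+1$ if $k\pi(x)\ge n$, and $r_x=1$ otherwise.*

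For large $k$, (4) says only that $\Phi^*(k)$ is small relative to $\Phi^*(0)$. Finding its size requires a different design. Suppose $s_1=\cdots=s_m=s$, and put $\gamma=b_1^{-1/2}$, $\varepsilon=m^{-1/4}$ and $D=\{x:k\nu(x)\ge m^2\}$. Construct $d^\dagger$ in two steps.

(I) Compare each $x\ne0$ with $0$ on $1+\lfloor\varepsilon k\nu(x)\rfloor$ slides.

(II) For each pair $(x,j)$ with $x\in D$, $j\le m$ and $x_j\ne0$, compare $x$ with the combination obtained by changing $x_j$ to 0. Use $\lfloor(1-\varepsilon)k\nu(x)/T\rfloor$ slides, where $T$ is the sum of $\nu(x)$ over all such pairs.

RESULT 5. *Fix $s$ and $w$, and let $m/(\log n)^4\to\infty$. Then, uniformly in $k\ge1$ and in $s_{m+1},\ldots,s_n\ge s$,*
$$\Phi^*(k)=\frac{Z^2}{2(1+\gamma)k}\{\nu(H_\nu)^2+o(1)\}.\tag{5}$$
*The same formula holds for $\Phi(d^\dagger)$.*

REMARK 1. Consider the $s^n$ factorial with $s$ and $w$ fixed. Under $\mu$, the quantity $-\log\mu(x)$ is a sum of $n$ independent, identically distributed terms, with mean $h_\mu$ and variance $\varsigma_\mu^2>0$, say. By the central limit theorem, uniformly in $k\geq1$,
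$$\mu(H_\mu)=\mathcal N\Big(\frac{\log k-nh_\mu}{\varsigma_\mu\sqrt n}\Big)+o(1),$$
where $\mathcal N$ is the standard normal distribution function. Thus $\Phi^*(k)\sim\Phi^*(0)$ *if and only if* $(\log k-nh_\pi)/\sqrt n\to-\infty$. Also $\Phi^*(k)\sim Z^2/\{2(1+\gamma)k\}$ *if and only if* $(\log k-nh_\nu)/\sqrt n\to\infty$. The entropies $h_\pi$ and $h_\nu$ are less than $\log s$, so both transitions occur while $k/v$ is exponentially small.

For the $2^n$ factorial with $w=1$, we have $e^{h_\pi}=1.889\ldots$ and $e^{h_\nu}=1.970\ldots$. In particular,
$$\Phi^*(k)\sim\frac{3^n}2\quad(k\le1.88^n),\qquad\quad \Phi^*(k)\sim\frac{(3+2\sqrt2)^n}{(2+\sqrt2)\,k}\quad(k\ge1.98^n).$$

REMARK 2. Since (5) is uniform in $k$, we may first let $k\to\infty$. Under the conditions of Result 5, the optimal design *measure* therefore has criterion value $\{1+o(1)\}Z^2/\{2(1+\gamma)\}$. This evaluates the benchmark that Zhang and Mukerjee (2013) compute numerically. It also shows that the benchmark can be far from attainable: when $\nu(H_\nu)\to1$, the best exact design has efficiency $\{1+o(1)\}k/N$ relative to it.

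**5. Results under dye effects.** In the dye model of BM, a slide with $x$ in red and $x'$ in green has mean $\beta_x^{(1)}-\beta_{x'}^{(2)}$. The $\beta$s are unrestricted and $\tau_x=\frac12(\beta^{(1)}_x+\beta^{(2)}_x)$. The dye-swapped version of $d\in\mathcal D(k)$ uses each slide in both orders. Taking half the difference within each pair shows that its variances are at most $\frac12V_y(d)$. BM proved that swapping $d_0$ is optimal when $k=0$.

RESULT 6. *Under the dye model, consider all designs with $2(v-1+k)$ slides that keep the $\theta$s estimable. For each of them, $2\bar V_A$ satisfies* (3) *with 13 in place of 9. Under the respective conditions of Results 4 and 5,* (4) *and* (5) *hold with $\Phi^*(k)$ replaced by twice the minimum of $\Phi$ over these designs.*

The dye-swapped versions of the designs in Results 3–5 are thus optimal to the same asymptotic accuracy as the originals.

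**6. Concluding remarks.** The inequalities in Results 2–4 hold for all factorials, but their sharpness for $k>0$ is asymptotic. The error terms decay slowly, so numerical search remains appropriate for small experiments.

In some ranges we determine $\Phi^*(k)$ only within the factor 8 of Result 2. For symmetric factorials with many levels, these are $k$ of exact order $s^t$, $1\le t<n$, and $k$ of order $s^n$ or more. With many factors, the gap is the range between the two transitions of Remark 1. It would be of interest to find the constants there.

## APPENDIX: PROOFS

A.1. *Flows and chains.* Orient the edges of a design. For a function $f$ on the edges, called a flow, let $\operatorname{div}f(x)$ be its sum over edges leaving $x$ minus its sum over edges entering $x$. The linear estimator with coefficients $f$ is unbiased for $\theta_y$ exactly when $\operatorname{div}f=c_y$. Hence
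$$V_y(d)=\min\Big\{\sum_ef_e^2:\operatorname{div}f=c_y\Big\}.$$
We call $\sum f_e^2$ the energy of $f$.

If $\operatorname{div}f$ is integer-valued, then $f$ is an integer on each bridge, as one sees by summing the divergence over one side. Every edge outside the core is a bridge. For $k\ge1$, the core is connected, has minimum degree at least 2, and has $k-1$ more edges than vertices. Therefore
$$\sum_x(\kappa_x-2)_+=2k-2.\tag{6}$$

Integrality also underlies the saturated theory, where BM use unimodularity. The following lemma measures how much of it survives when there are cycles. It uses the standard decomposition of a core into chains.

LEMMA 1. *Let a connected multigraph have at most $k$ edges more than a spanning tree, and let $L\ge1$. There are disjoint vertex sets $K,P_1,P_2,\ldots$, with $|K|\le5kL$ and each $|P_i|\ge L$, that have the following property. If $\operatorname{div}f$ is integer-valued, and is identically $1$ or identically $-1$ on a set $I$ disjoint from $K$, then*
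$$\sum_ef_e^2\ge|I|-4\sum_i\frac{|I\cap P_i|^2}{|P_i|}.$$

PROOF. For a tree, take $K$ empty and no $P_i$. Otherwise, call the vertices of core degree at least 3 *nodes*; if there are none, declare one core vertex a node. By (6) there are at most $2k$ nodes. The core edges split into chains, possibly closed, whose ends are nodes and whose interior vertices are not. The number of chains exceeds the number of nodes by at most $k-1$, so it is at most $3k$. Let the $P_i$ be the interiors of the chains with at least $L$ interior vertices, and let $K$ consist of all other core vertices. Then $|K|\le2k+3kL\le5kL$.

Orient each long chain consistently. At an interior vertex, the divergence and the flows on edges outside the core are integers. Hence, along the $i$th long chain, $f_e=g_e+\delta_i$ with $g_e$ an integer and $|\delta_i|\le\frac12$. Put $g_e=f_e$ outside the core. At every vertex outside $K$, $\operatorname{div}g$ is defined and equals $\operatorname{div}f$. Let $\partial I$ be the set of edges with exactly one end in $I$. Summing $\operatorname{div}g$ over $I$ gives
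$$\sum_{e\in\partial I}|g_e|\ge|I|.$$

For an integer $g$ and $|\delta|\le\frac12$, we have
$$(g+\delta)^2\ge\delta^2\qquad\text{and}\qquad(g+\delta)^2\ge|g|-2|\delta|+\delta^2,$$
the latter because $(|g|-1)(|g|-2|\delta|)\ge0$. Suppose the $i$th long chain has $q_i$ edges in $\partial I$, so that $q_i\le2|I\cap P_i|$. Its energy minus the sum of $|g_e|$ over these edges is at least
$$|P_i|\delta_i^2-2q_i|\delta_i|\ge-q_i^2/|P_i|.$$
Outside the core, $f_e^2\ge|g_e|$. Adding these bounds proves the lemma. □

A.2. *Proof of Result 2.* (a) The first claim follows from (6). Let $\operatorname{div}f=c_y$ and $x\preceq y$. If an edge at $x$ outside the core carries nonzero flow, the edges at $x$ have energy at least 1. Otherwise the flows on the $\kappa_x$ core edges at $x$ have signed sum $\pm1$, so their energy is at least $1/\kappa_x$. Summing over $x\preceq y$ counts each edge at most twice, which gives (2).

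(b) Take $r_x=\max(1,\lfloor\kappa_x/2\rfloor)$. Then $\sum(r_x-1)\le k$ and $\kappa_x\le3r_x$. Now compare (1) with (2).

(c) Put $S=\sum_{i\le k}W_i^{1/2}$. By (1), $\Phi(d(r))\le\sum W_i/r_i$. Taking $r_i=1+\lfloor kW_i^{1/2}/S\rfloor$ for $i\le k$, and $r_i=1$ otherwise, gives the upper bound.

For the lower bound, let $t_i=S/k$ for $i\le k$ and $t_i=W_i^{1/2}$ otherwise. Then every $t_i\le S/k$, $\sum t_iW_i^{1/2}=\Psi$ and $\sum t_i^2\le\Psi$. By (a),
$$\sum t_i^2\kappa_i\le2\Psi+2k(S/k)^2\le4\Psi.$$
By (2) and the Cauchy–Schwarz inequality, $\Phi(d)\ge\frac12\sum W_i/\kappa_i\ge\Psi/8$. □

A.3. *Proof of Result 1.* (a) For the $2\times(a+1)$ factorial, $\bar d$ joins $00$ to $10$ by one edge and $a$ paths of length three. Without the $j$th path, the resistance between these two vertices is $3/(a+2)$. Minimizing over the flow $z$ on the slide $(1j,0j)$ gives
$$V_{1j}=\min_z\Big\{\Big(1+\frac3{a+2}\Big)z^2+2(1-z)^2\Big\}=\frac{2(a+5)}{3(a+3)}.$$
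For $a=15$ these variances sum to $100/9$. For one $j$, replace the slide $(1j,10)$ by a second copy of $(1j,0j)$. The sum becomes
$$14\cdot\frac{38}{51}+\frac12+\frac3{17}=\frac{100}9-\frac1{306},$$
so the new design is better for large $w$.

For the second claim, put $M=a_1a_2$. In $\bar d$, each $ij$ with $i,j\geq1$ lies on two slides. Hence $V_{ij}\ge\frac12$ and $\Phi(\bar d)\ge M/2$.

Johnson and Walters (2022, Lemmas 3 and 4, Corollary 11) consider multigraphs with a root, $M$ other vertices and at most $cM$ edges. They show that the least average resistance to the root has a limit as $M\to\infty$, which is continuous in $c\ge1$ and is at most $3/8$ at $c=2$. Given $\delta>0$, we can therefore fix $c<2$ and, for large $M$, join these $M$ combinations and the root $00$ by at most $cM$ slides with average resistance at most $\frac38+\delta$. Join each remaining combination to $00$ by $\lfloor(2-c)M/(a_1+a_2)\rfloor$ slides, a number that tends to infinity. The design uses at most $2M$ slides and has $\Phi\le M\{\frac38+\delta+o(1)\}$, uniformly in $w\ge1$.

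(b) A connected design with $v$ slides from $\bar d$ has a single cycle, a repeated slide being a cycle of length 2. Its length $\ell$ is even, because every slide of $\bar d$ changes the parity of $|x|$. A main effect parameter has $V_x<1$ only if $x$ and $00$ are neighbors on the cycle, and then $V_x=1-1/\ell$. Hence
$$\sum_{|x|=1}(1-V_x)_+\le\tfrac12.\tag{7}$$

For $j\ge1$, let $G_j=\{ij:0\le i\le a_1\}$. If the cycle misses $G_j$, all edges meeting $G_j$ are bridges. A flow for $\theta_{ij}$ then either uses at least two of them, or uses only $(ij,0j)$. In the latter case the rest of it is a unit flow between $00$ and $i0$. Thus
$$V_{ij}\ge1+\min(1,V_{i0})\qquad(i\geq1).\tag{8}$$

Consider the $2\times5$ factorial without repeated slides. Here $\ell$ is 4 or 6.

- If $\ell=4$, then $V_{10}=V_{0j}=\frac34$ and $V_{1j}=1$ for the one $j$ on the cycle. By (8), $w\Phi\ge\frac92+\frac{25}4w$.
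- If $\ell=6$, then $V_{10}=\frac32$, while $V_{0j}=\frac56$ and $V_{1j}=\frac43$ for the two $j$ on the cycle. By (8), $w\Phi\ge\frac{31}6+\frac{20}3w$.

The design $d_0$ with $(10,00)$ repeated has $w\Phi=\frac92+6w$, which is smaller than both.

For the $3\times(a+1)$ factorial, deleting $00$, $10$ and $20$ separates the sets $G_j$, so the cycle meets at most three of them. For those, $V_{1j}+V_{2j}\ge2$ by (2). For the others, $V_{1j}+V_{2j}\ge\frac72$ by (7) and (8). So $w\Phi$ improves on its value at $d_0$ by at most $\frac12+\frac12w(a+9)$. Adding $(10,20)$ to $d_0$ improves it by $\frac23+\frac23wa$, which is larger when $a\ge27$. □

A.4. *Proof of Result 3.* Write $B=B(u,t)$ and apply Lemma 1. For $y$ with nonzero positions $A$, take
$$I=\{x\preceq y:|x|=t+1,t+3,\ldots\}\setminus K.$$
Before $K$ is removed, this set has $\binom u{t+1}+\binom u{t+3}+\cdots=B$ members. When $y$ is chosen uniformly, the member with a given set of nonzero positions is uniform over at least $M_t$ combinations. Therefore
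$$\bar V_A\ge B-5BkL/M_t-4B^2/L.$$
If $k=0$, let $L\to\infty$. Otherwise $L=\{4BM_t/(5k)\}^{1/2}$ gives (3). If this $L$ is below 1, the right side of (3) is negative and there is nothing to prove.

Part (b) follows from (1), where exactly $B$ of the $2^{u-1}$ terms have $|x|>t$. □

A.5. *Two estimates for many factors.* From now on, constants depend only on $w$ and, in statements about $\nu$, on $s$. Multiplying over coordinates gives
$$\sum_{y\succeq x,\ y\succeq x'}w^{|y|-n}=\{W(x)W(x')\}^{1/2}R(x,x'),\tag{9}$$
where $R=\prod_jR_j$. Here $R_j=1$ if $x_j=x_j'$, $R_j=b_j^{-1/2}$ if exactly one of $x_j,x'_j$ is zero, and $R_j=0$ otherwise.

LEMMA 2. *There is $L\ge n$ with $\log L=O\{(\log n)^2\}$ such that, for each $x$, at most $L/n$ combinations $x'$ have $R(x,x')>1/n$.*

PROOF. Let $p=2+2\log n/\log(1+1/w)$. Since $b_j\ge1+1/w$,
$$\sum_{x'}R(x,x')^p\le\prod_j(1+b_j^{1-p/2})\le(1+1/n)^n<3.$$
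Take $L=3n^{p+1}$. □

This $L$ is used in all remaining proofs.

We also need the Littlewood–Offord inequality of Erdős (1945). It states that a sum of $l$ independent fair 0–1 variables, with coefficients at least $h>0$, falls in a given open interval of length $h$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le(l+1)^{-1/2}$.

Suppose instead that the success probabilities lie in $[c,1-c]$. Each variable can then be generated by using a fair coin with probability $2c$ and another coin otherwise. Condition on the set $J$ of fair coins and on the other outcomes, and use $E(|J|+1)^{-1}\le\{2c(l+1)\}^{-1}$. This shows that an interval of length $\lambda$ has probability at most
$$C_c(1+\lambda/h)(l+1)^{-1/2}.\tag{10}$$

LEMMA 3. *Let $(\mu,l)$ be $(\pi,n)$ or $(\nu,m)$, and let $\Lambda\ge2$. Then*
$$\mu\{x:1/\Lambda\le k\mu(x)\le\Lambda\}=O(l^{-1/2}\log\Lambda).$$
*If $|K|\le k\Lambda$, then $\mu(K\setminus H_\mu)\le1/\Lambda+O(l^{-1/2}\log\Lambda)$.*

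PROOF. The case $k=0$ is trivial. Up to a constant, $\log\pi(x)$ is $\sum_j1\{x_j=0\}\log b_j$. Under $\pi$ these indicators are independent, with success probabilities in $[\frac12,\frac23]$, so (10) applies. For $\nu$, condition on $x_{m+1},\ldots,x_n$. The first $m$ indicators have coefficient $\frac12\log b_1$ and the fixed success probability
$$\alpha=b_1^{1/2}/(a_1+b_1^{1/2}),$$
so (10) applies again.

For the second claim, the points of $K$ with $k\mu(x)<\Lambda^{-2}$ have total mass at most $1/\Lambda$. The first claim, with $\Lambda^2$ in place of $\Lambda$, covers the rest of $K\setminus H_\mu$. □

A.6. *Proof of Result 4.* Let $d\in\mathcal D(k)$. Apply Lemma 1 to each of the two parity classes of $\{x\preceq y\}\setminus K$, and average. This gives
$$V_y\ge\tfrac12\#\{x\preceq y:x\notin K\}-2\sum_i\frac{(\#\{x\in P_i:x\preceq y\})^2}{|P_i|}.$$
Multiply by $w^{|y|-n}$ and sum over $y\neq0$. For $y=0$ the right side is at most $\frac12$, so by (9),
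$$\Phi(d)\ge\frac Q2\{1-\pi(K)\}-\frac12-2\sum_i\frac1{|P_i|}\sum_{x,x'\in P_i}\{W(x)W(x')\}^{1/2}R(x,x').$$
By Lemma 2, the mean of $R(x,x')$ over $x'\in P_i$ is at most $2/n$. Bounding the geometric mean of the loads by their arithmetic mean shows that the last term is at most $4Q/n$ in absolute value. By Lemma 3, $\pi(K)\le\pi(H_\pi)+O\{(\log n)^2/\sqrt n\}$. Since $Q\ge2^n$, the lower bound in (4) follows.

For the upper bound, let $D'=\{x:k\pi(x)\ge n\}$. As $|D'|\le k/n$, the stated design uses at most $k$ extra slides. The pairs $(x,\rho(x))$ occurring in (1) partition $\{x:x\preceq y\}$. Hence
$$V_y\le2^{|y|-1}/n+\tfrac12\#\{x\preceq y:x\notin D'\}+J_y,$$
where $J_y$ counts those pairs with $x\notin D'$ and $\rho(x)\in D'$. By Lemma 3, the first two terms contribute at most
$$\tfrac12Q\{1-\pi(H_\pi)+O(\log n/\sqrt n)\}$$
to $\Phi$.

It remains to bound the contribution of $J_y$. If $x$ has first nonzero position $j$, the $y$ that use the pair $(x,\rho(x))$ have total weight $w^{1-j}\prod_{i>j,\,x_i=0}b_i$. Summed over all such $x$, these weights give
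$$w^{1-j}a_j\prod_{i>j}(a_i+b_i)\le2^{-j}Q.$$
After normalization they give $x_{j+1},\ldots,x_n$ the same distribution as $\pi$ does. The pair is counted only if $n/b_j\le k\pi(x)<n$. This confines $\sum_{i>j}1\{x_i=0\}\log b_i$ to an interval of length $\log b_j$, and every coefficient is at least $\log b_j$. By (10), the contribution is at most a constant times
$$Q\sum_j2^{-j}(n-j+1)^{-1/2}=O(Q/\sqrt n).\qquad\square$$

A.7. *Proof of Result 5.* Write $\eta=\nu(H_\nu)$. Let $z_x$ be the vector with entries $w^{(|y|-n)/2}c_y(x)$, indexed by all $y$ including $0$. By (9), $z_x=Z\nu(x)U_x$, where the $U_x$ are unit vectors with
$$\langle U_x,U_{x'}\rangle=(-1)^{|x|+|x'|}R(x,x').$$
For $x\ne x'$, this is at most $\gamma$ in absolute value. Collecting the flows for all $y$ into a vector-valued flow gives
$$\Phi(d)=\min\Big\{\sum_e\|F_e\|^2:\operatorname{div}F(x)=z_x\text{ for all }x\ne0\Big\}.\tag{11}$$
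Indeed, for $y\neq0$ the condition at $x=0$ holds automatically, and the coordinate $y=0$ of $F$ can be taken to vanish. We use a duality argument in the spirit of Elfving (1952), modified so that it counts essentially only the extra slides.

*Lower bound.* Given $d\in\mathcal D(k)$, choose a spanning forest in which each tree contains exactly one vertex of $D\cup\{0\}$. Set $\varphi_x=0$ on the tree containing $0$, and $\varphi_x=U_{x^*}$ on the tree containing $x^*\in D\setminus\{0\}$.

Then $\varphi$ is constant along forest edges. There are at most $k+|D|\le k(1+m^{-2})$ other edges, and $\|\varphi_x-\varphi_{x'}\|^2\le2+2\gamma$ on each. Summation by parts in (11) and the Cauchy–Schwarz inequality give
$$\Big(\sum_x\langle z_x,\varphi_x\rangle\Big)^2\le2(1+\gamma)\,k(1+m^{-2})\,\Phi(d).\tag{12}$$

Let $K'$ consist of the $x$ with $R(x,x^*)>1/n$ for some $x^*\in D$. Lemma 2 gives $|K'|\le kL$. By Lemma 3, both $\nu(K'\setminus H_\nu)$ and $\nu(H_\nu\setminus D)$ are $O\{(\log n)^2/\sqrt m\}=o(1)$. Also $\nu(0)\le\alpha^m$. Hence
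$$\sum_x\langle z_x,\varphi_x\rangle\ge Z\{\nu(D)-\nu(0)-\nu(K'\setminus D)-1/n\}=Z\{\eta-o(1)\}.$$
With (12), this is the lower bound in (5).

*Upper bound.* The design $d^\dagger$ is connected and uses at most $v-1+k$ slides. Give the comparison $e$ arising from $(x,j)$ in step (II) the weight $q_e=\nu(x)/\{m(1-\alpha)\}$. Both ends of $e$ lie in $D$, because changing $x_j$ to 0 multiplies $\nu(x)$ by $1/\gamma$. Put $q(x)=\sum_{e\ni x}q_e$ and $q=\sum_eq_e$.

If $i(x)$ of the first $m$ entries of $x$ are nonzero, let
$$\zeta(x)=\frac{i(x)}{2m(1-\alpha)}+\frac{m-i(x)}{2m\alpha}.$$
Under $\nu$, $\zeta$ is bounded, with mean 1 and variance $O(1/m)$. Counting the neighbors of $x$, and using $a_1\gamma=(1-\alpha)/\alpha$, gives $q(x)\le2\nu(x)\zeta(x)$. Equality holds if $k\nu(x)\ge m^2/\gamma$. It follows that
$$q\le\sum_{x\in D}\nu(x)\zeta(x)\le\min\{1,\eta+O(m^{-1/2})\},\qquad\sum_{e\ni x}q_e^2=O\{\nu(x)^2/m\}.$$

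Along $e=\{x,x'\}$, send the flow $Zq_e(U_x-U_{x'})/(2+2\gamma)$ from $x$ to $x'$, divided equally among the slides of $e$. Since $kq_e/q\ge m$, the number of these slides is at least $(1-\varepsilon-1/m)kq_e/q$. As $\|U_x-U_{x'}\|^2=2+2\gamma$, the energy used in step (II) is at most
$$\frac{Z^2q^2}{2(1+\gamma)k(1-\varepsilon-1/m)}\le\frac{Z^2\{\eta^2+o(1)\}}{2(1+\gamma)k}.\tag{13}$$
This also holds if step (II) is empty.

Let $\Delta_x$ be $z_x$ minus the divergence of this flow at $x$. For each neighbor $x'$ of $x$ in step (II), put $\xi_{x'}=U_{x'}+\gamma U_x$. Then
$$\Delta_x=Z\{\nu(x)-\tfrac12q(x)\}U_x+\frac Z{2+2\gamma}\sum_{e=\{x,x'\}}q_e\xi_{x'}.$$
Each $\xi_{x'}$ is orthogonal to $U_x$ and has norm at most 1. For distinct neighbors,
$$\langle\xi_{x'},\xi_{x''}\rangle=\langle U_{x'},U_{x''}\rangle-\gamma^2.$$
This is $0$ if they differ from $x$ in different positions, and $-\gamma^2$ otherwise. Consequently
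$$\|\Delta_x\|^2\le Z^2\big[\{\nu(x)-\tfrac12q(x)\}^2+O\{\nu(x)^2/m\}\big].$$

For each $x\ne0$, send $\Delta_x$ from $x$ to $0$, divided equally among the slides of step (I). There are at least $\max\{1,\varepsilon k\nu(x)\}$ of these. The combined flow is feasible in (11). We bound the added energy, in units of $Z^2/k$, over three classes of $x$.

- If $k\nu(x)\ge m^2/\gamma$, then $\frac12q(x)=\nu(x)\zeta(x)$. These $x$ contribute at most $\varepsilon^{-1}\{\operatorname{Var}\zeta+O(1/m)\}=O(m^{-3/4})$.
- The $x$ with $1/m\le k\nu(x)<m^2/\gamma$ have $\nu$-mass $O(m^{-1/2}\log m)$ by Lemma 3, and $\|\Delta_x\|=O\{Z\nu(x)\}$. They contribute $O(m^{-1/4}\log m)$.
- If $k\nu(x)<1/m$, then $\Delta_x=z_x$. These $x$ contribute at most $\sum k\nu(x)^2\le1/m$.

All three contributions are $o(1)$. Together with (13), this proves (5) for both $\Phi^*(k)$ and $\Phi(d^\dagger)$. □

A.8. *Proof of Result 6.* Dye-swapping gives the upper bounds. For the lower bounds, take two copies $(x,1)$ and $(x,2)$ of each combination, and regard the slide $(x,x')$ as an edge from $(x,1)$ to $(x',2)$. An unbiased estimator of $2\theta_y$ is a flow with divergence $c_y(x)$ at both copies of every $x$.

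Divergences sum to zero on each component, and the $c_y$, $y\neq0$, span all contrasts. So the number of copies of $x$ in a given component does not depend on $x$. In particular, every component contains a copy of $0$.

Merge the two copies of $0$ and discard any loops. The resulting graph is connected, has $2v-1$ vertices, and has at most $2k$ edges more than a spanning tree. On it, $4V_y$ is at least the energy of a flow with integer divergence, equal to $c_y(x)$ at both copies of each $x\ne0$. Lemma 1 applies with $|K|\le10kL$.

In A.4, include both copies in $I$. This gives
$$4\bar V_A\ge2B-10BkL/M_t-16B^2/L.$$
The choice $L=\{8BM_t/(5k)\}^{1/2}$ yields the constant $2\sqrt{40}<13$. The cases $k=0$ and $L<1$ are handled as before.

In A.6, use both copies of each $x\neq0$, and let $K_0$ be the set of combinations with a copy in $K$. The mean of $R$ over a long chain is now at most $3/n$, and the total load is at most $2Q$. Hence
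$$4\Phi\ge Q\{1-\pi(K_0)-\pi(0)\}-12Q/n.$$
Lemma 3 and $\pi(0)\le(2/3)^n$ give the lower bound in (4) for $2\Phi$.

In A.7, root the forest at $0$ and at both copies of each $x^*\in D\setminus\{0\}$, using $U_{x^*}$ for both. At most $2k(1+m^{-2})$ edges lie outside the forest. The sum on the left of (12), now taken over both copies, is at least $2Z\{\eta-o(1)\}$. Thus
$$4Z^2\{\eta^2-o(1)\}\le2(1+\gamma)\cdot2k(1+m^{-2})\cdot4\Phi,$$
which is the lower bound in (5) for $2\Phi$. □
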